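# The Cost of Alignment Under Gaussian Covariate Mismatch: A Spectral Estimator and a Nearly Matching Low-Degree Barrier for Random Polynomial Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A large observational study (OS) can supply a nonlinear model of effect heterogeneity that a randomized controlled trial (RCT) is too small to fit. If the two record different covariates, the trial must first learn how its covariates align with those of the model. We ask how many trial units this takes. In our setting the covariates are Gaussian, $s\le p$ are shared, and each source has $p$ private ones whose unknown cross-covariance has squared Frobenius norm of order $p$. The OS model is known. It is a quadratic plus a random polynomial with Hermite degrees from $k\ge3$ to $K$, and it transfers up to a quadratic shift.

Estimating the conditional average treatment effect (CATE) from the trial alone needs order $p^K$ units. With the OS model and unlimited computation, order $p^2$ units are necessary and sufficient, whatever $s$ is. Computation is governed by a third sample size,
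$$n_*=p^2\,(p/s)^{k-2}.$$
If $s\ge\log^3p$, a polynomial-time spectral estimator has risk $O(p^2/n+1/p)$ once $n\gtrsim n_*\log^2p$. If $n\le n_*/(D\log p)^C$, every estimator of degree $D$ in the trial outcomes has worst-case risk bounded away from zero, even with unlimited processing of the OS model and the covariates.

## 1 Introduction

Individualized treatment depends on the CATE,
$$\tau(x)=\mathbb E[Y(1)-Y(-1)\mid X=x].$$
Randomization identifies $\tau$, but few trials can resolve interactions among many covariates. One remedy is to fit an outcome model in an OS and calibrate it in the trial (Kallus et al., 2018; Asiaee et al., 2025).

**The alignment problem.** Under covariate mismatch, the trial records $(Z,U)$ and the OS records $(Z,V)$. No unit has both $U$ and $V$. Pal et al. (2026) impute $V$ from $Z$. The CALM method of Asiaee and Pal (2026) instead learns an encoder that feeds the trial's covariates into the OS model. Its largest simulated gains arise when the CATE is nonlinear and $U$ and $V$ reflect common latent factors. However, its risk bound takes the encoder's alignment error as an input. Whether a small trial can learn a good encoder is left open.

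**What do shared covariates contribute?** They are commonly used to predict $V$ or to match distributions across sources. We study a model in which neither use reveals anything about the relation between $U$ and $V$. Shared covariates still matter, because they change how the private covariates interact in the outcome. The same changes occur in both sources, and an efficient algorithm can match them.

**Our contribution.** For Gaussian covariates and a known random polynomial OS model (Assumptions 1–3), we prove three results.

1. **Statistical limit.** For $n\ge p^2$, the minimax risk is $p^2/n$ up to a logarithm, for every $1\le s\le p$.
2. **Efficient alignment.** If $s\ge\log^3p$ and $n\gtrsim n_*\log^2p$, a polynomial-time estimator learns the encoder, up to sign, and the CATE from unpaired data. Its risk is minimax optimal up to a constant when also $n\le p^3$.
3. **Low-degree barrier.** Estimators of polylogarithmic degree in the outcomes fail when $n$ is a polylogarithmic factor below $n_*$. Estimators of degree $p^{c}$ fail when $n$ is a polynomial factor below it.

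For a model with a cubic component, $n_*=p^3/s$. The trial size needed by the efficient estimator is then inversely proportional to the number of shared covariates, and its order does not grow with the top degree $K$.

**Relation to CALM.** We keep CALM's plan of freezing the OS model, aligning, and calibrating with randomized pseudo-outcomes. Its linear theory assumes $U\perp V\mid Z$. We treat the complementary case, in which $U$ carries information about $V$ that must be decoded.

## 2 Related Work

Pseudo-outcome methods borrow from external data while retaining identification by randomization (Asiaee et al., 2025; Karlsson et al., 2025). The nonidentifiability of the dependence between $U$ and $V$ from covariates is classical in statistical matching (Rässler, 2002). For heterogeneous feature spaces, Bica and van der Schaar (2022) propose neural CATE learners, while Zheng et al. (2026) and Risebrow and Berrett (2026) analyze linear regression. The closest statistical work is Kwon and Ham (2026). They write the target regression as the conditional mean of a source predictor plus a remainder, as we do, but learn that mean from paired features. We have no pairs.

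Our computational problem is related to orthogonal tensor isomorphism. Chizewer et al. (2026) give average-case algorithms for that problem when both tensors are observed. Here one tensor is seen through far fewer samples than it has entries, and the unknown map may be any contraction of large Frobenius norm. Shared covariates play a role like that of seeds in graph matching (Mossel and Xu, 2020). Our estimator combines the moment identity behind principal Hessian directions (Li, 1992) with the spectral gap of random quantum expanders (Hastings, 2007; Pisier, 2014).

The lower bound starts from the cumulant inequality of Schramm and Wein (2022). Kunisky et al. (2024) use invariant theory for low-degree analysis of orthogonally invariant tensor problems, and our integration by parts adapts Nourdin and Peccati (2010). The step we add is to bound the cumulants at two extremes and interpolate in the number of shared covariates.

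## 3 Problem Setup and Background

### 3.1 Notation and Data Structure

Let $Z\in\mathbb R^s$ and $U,V\in\mathbb R^p$, with $1\le s\le p$. The trial has $n$ independent copies of $(X,A,Y)$, where $X=(Z,U)$, $A\in\{-1,1\}$ and $Y=Y(A)$. The OS is represented by its treatment contrast $f(z,v)$, which is given to the estimator. Section 6 allows a small error in $f$.

For matrices, $\|\cdot\|$ is the operator norm. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\gamma$ for the $L^\gamma$ norm. For a tensor $F$, the matrix $F_{(1)}$ has its rows indexed by the first slot. The map $\operatorname{clip}$ truncates singular values at one; it is the Frobenius projection onto $\{\|B\|\le1\}$.

Let $H_j(x)$ be the Hermite tensor of order $j$. It is normalized so that $F\mapsto\langle F,H_j\rangle$ is an isometry from symmetric tensors into Gaussian $L^2$. We write $g_{\ge3}$ for the part of $g$ orthogonal to all quadratics, meaning polynomials of degree at most two.

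### 3.2 Pseudo-Outcomes and Calibration

Under balanced randomization, $\psi=2AY$ satisfies $\mathbb E[\psi\mid X]=\tau(X)$. Let $\mathcal S$ be a space of polynomials with orthonormal basis $(e_j)$. To *calibrate on $\mathcal S$* with $n'$ fresh units is to return
$$\hat\tau=\sum_j\Big(\frac1{n'}\sum_i\psi_ie_j(X_i)\Big)e_j .$$
For Gaussian $X$, bounded degree and bounded $\|\psi\|_4$, hypercontractivity bounds each coefficient's variance by $C/n'$. Hence
$$\mathbb E\|\hat\tau-\tau\|_2^2\le \operatorname{dist}(\tau,\mathcal S)^2+C\dim(\mathcal S)/n'.\tag{1}$$

## 4 SCALE: Spectral Curvature Alignment

### 4.1 Core Idea: From Distributions to Curvature

Suppose for a moment that $V=RU$ with $R$ orthogonal and that there is no shift. If the OS model has average Hessian $\Gamma(z)$ in $v$, then the CATE has average Hessian $R^\top\Gamma(z)R$ in $u$. Each value of $z$ gives another view of the same $R$. The trial cannot estimate these Hessians separately, but it can pool them into one operator whose leading eigenvector is close to the direction of $R$.

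### 4.2 Assumptions

Fix $\rho\in(0,1/4]$, integers $3\le k\le K$, and numbers $a_k,\dots,a_K$ with $a_ka_K\ne0$. These are known. Constants $c,C,L>0$ depend only on them, and $p\ge C$ throughout.

**Assumption 1 (Gaussian covariates with unknown coupling).** The vectors $Z,U,V$ are jointly Gaussian, each is standard normal, and $Z$ is independent of $(U,V)$. The unknown matrix $R=\mathbb E[VU^\top]$ satisfies $\|R\|_F^2\ge\rho p$.

Necessarily $\|R\|\le1$. Nondegenerate Gaussian covariates take this standardized form after regressing $U$ and $V$ on $Z$ and whitening. The condition on $R$ bounds the average squared partial canonical correlation from below. Define
$$f_R(z,u)=\mathbb E[f(z,V)\mid U=u].$$

**Assumption 2 (Randomization and outcome shift).** Treatment is uniform and independent of covariates and potential outcomes. The CATE is $\tau=f_R+\delta$ for an unknown quadratic $\delta$ with $\|\delta\|_2\le1$. Also $\|Y-A\tau(X)/2\|_8\le1$.

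**Assumption 3 (Random OS model).** For a fixed quadratic $f^{\rm low}$ with $\|f^{\rm low}\|_2\le1$,
$$f=f^{\rm low}+\sum_{j=k}^K\langle F_j,H_j(z,v)\rangle,\qquad F_j=a_jp^{-j/2}G_j,$$
where the $G_j$ are independent standard Gaussian elements of $\mathrm{Sym}^j(\mathbb R^{s+p})$.

With this scaling, each degree that is present contributes variance of order one. By Mehler's formula, passing from $f$ to $f_R$ changes the coefficient tensors of every order by
$$F_j\longmapsto (I_s\oplus R^\top)^{\otimes j}F_j.\tag{2}$$

The laws of $(Z,U)$ and $(Z,V)$ do not depend on $R$. So no alignment loss computed from $f$ and the covariates alone contains information about $R$.

### 4.3 The SCALE Algorithm

Let $h_1,\dots,h_q$ be the orthonormal product Hermite polynomials of degree $k-2$ in $z$. Then $q=\binom{s+k-3}{k-2}\asymp s^{k-2}$. Put $\beta=a_kp^{(1-k)/2}$ and $\beta'=a_k/\sqrt{k!}$. Write the Hermite components of $f$ with degrees $(k-2,2)$ and $(0,k)$ in $(z,v)$ as
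$$\frac\beta2\sum_{\ell=1}^q h_\ell(z)\langle\Gamma_\ell,vv^\top-I\rangle
\qquad\text{and}\qquad \beta'\langle T,H_k(v)\rangle,$$
with $\Gamma_\ell$ and $T$ symmetric. Set $\Gamma(z)=\sum_\ell h_\ell(z)\Gamma_\ell$ and $\eta=\rho/100$. Split the trial into three parts of size $n'=\lfloor n/3\rfloor$.

**Stage 1: Curvature alignment.** Divide the first part into $\lceil4\log p\rceil$ batches of size $n_1$. For each batch, form the self-adjoint operator on $p\times p$ matrices
$$\hat{\mathcal L}(B)=\frac1{\beta qn_1}\sum_i\psi_i\,\Gamma(Z_i)\,B\,(U_iU_i^\top-I).$$
Select one that is within $2\eta$, in operator norm, of more than half of them. If none qualifies, select the first. Let $w$ be a unit eigenvector for its largest eigenvalue, and set $W=\operatorname{clip}(\sqrt{\rho p}\,w)$.

**Stage 2: Encoder refinement.** On the second part, compute
$$\hat S=\frac1{\beta'n'}\sum_i\psi_iH_k(U_i),\qquad
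\tilde R=p\,T_{(1)}W^{\otimes(k-1)}\hat S_{(1)}^\top,\qquad
\hat\lambda=\Big(\frac{|\langle\tilde R,W\rangle|}{p}\Big)^{1/k}.$$
Set $\hat R=\operatorname{clip}(\tilde R/\hat\lambda^{k-1})$, or $\hat R=0$ if $\hat\lambda=0$.

**Stage 3: CATE calibration.** On the third part, calibrate on the span of $f_{\hat R}$, $f_{-\hat R}$ and all quadratics.

The procedure uses $np^{O(K)}$ arithmetic operations and spectral decompositions of polynomial size.

## 5 Theoretical Analysis

Assumptions 1–3 hold throughout, and all proofs are in Appendix A. Given $f$, the *worst-case risk* of $\hat\tau$ is the supremum of $\mathbb E\|\hat\tau-\tau\|_2^2$ over trial laws satisfying Assumptions 1 and 2. In particular, $R$ may depend on $f$. Let $\mathcal M(f)$ be the infimum of this risk over all estimators.

By *Gaussian noise* we mean $Y(a)=a\tau(X)/2+\zeta$ with independent $\zeta\sim N(0,1/4)$. This satisfies the moment bound in Assumption 2 and gives $\psi=\tau(X)+N(0,1)$.

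### 5.1 Statistical Limits

**Theorem 1 (Minimax risk).** For every $f$, $\mathcal M(f)\ge c\min\{1,p^2/n\}$. With probability at least $1-C/p$ over $f$,
$$\mathcal M(f)\le C\,\frac{p^2}{n}\log\frac{en}{p^2}\qquad\text{for all }n\ge p^2.$$

**Proposition 2 (The trial alone).** Take $R=I$, $\delta=0$ and Gaussian noise. Any estimator that does not use $G_k,\dots,G_K$ has risk, averaged over $f$, at least $a_K^2(1/K!-n/p^K)$.

**Interpretation.** The OS lowers the required trial size from order $p^K$ to order $p^2$, even with a single shared covariate. The estimator behind Theorem 1 searches over exponentially many encoders.

### 5.2 Risk Bound for SCALE

**Theorem 3 (Efficient alignment).** Suppose $s\ge\log^3p$. With probability at least $1-C/\log p$ over $f$, the following holds for every trial law satisfying Assumptions 1 and 2 and every $n\ge Cn_*\log^2p$:
$$\mathbb E\|\hat\tau_{\rm SCALE}-\tau\|_2^2+\frac1p\,\mathbb E\min_\pm\|\hat R\mp R\|_F^2\le C\Big(\frac{p^2}n+\frac1p\Big).$$

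**Interpretation.** No alignment error is assumed in this bound. The shared covariates determine the sample size at which the guarantee starts, but they do not enter the rate. For $n\le p^3$, the rate matches the lower bound of Theorem 1.

### 5.3 The Low-Degree Barrier

An estimator has *degree $D$* if $\hat\tau(x)$ is a polynomial of degree at most $D$ in $Y_1,\dots,Y_n$. Its coefficients may be arbitrary measurable functions of $x$, $f$, and all trial covariates and treatments.

**Theorem 4 (Low-degree lower bound).** There are constants $C_0$ and $C$ such that the following hold for every $D\ge1$.

**(a)** Suppose
$$\varepsilon:=(2D)^{C_0}\max\{n/n_*,\,s/p\}^{1/4}\le1/2.$$
Take $\delta=0$ and Gaussian noise. There is a prior on matrices $R$ satisfying Assumption 1 such that, with probability at least $1-\varepsilon$ over $f$, every degree-$D$ estimator has Bayes risk
$$\mathbb E\|\hat\tau-\tau\|_2^2\ge(1-\varepsilon)\,\|\tau_{\ge3}\|_2^2\ge c .$$
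Here $\|\tau_{\ge3}\|_2$ is constant on the support of the prior.

**(b)** For any $1\le s\le p$, suppose $n\le n_*/(D\log p)^C$. With probability at least $1-1/\log p$ over $f$, every degree-$D$ estimator has worst-case risk at least $c$.

**Interpretation.** In part (a), the OS model is known and transfers with no shift. Even so, a low-degree estimator explains at most a fraction $\varepsilon$ of the heterogeneity beyond second order.

The theorem is unconditional for this class of estimators. It does not prove that all polynomial-time estimators fail. Low-degree bounds are standard evidence for such failure, partly because $O(\log p)$ power iterations approximate an eigenvector with a constant gap, as in Stage 1. The heuristic has known exceptions (Jia and Vijayaraghavan, 2026; Chen and Li, 2026), and SCALE itself is not a polynomial.

**Corollary 5 (Three regimes).** Let $s=\lfloor p^\sigma\rfloor$ and $n=\lfloor p^\nu\rfloor$, with $0<\sigma\le1$. With probability tending to one over $f$:

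| Trial size | Worst-case risk |
|---|---|
| $\nu<2$ | Bounded away from zero for every estimator |
| $2<\nu<k-(k-2)\sigma$ | Tends to zero for some estimator; bounded away from zero at degree $p^{c'}$, for some $c'>0$ depending also on $\nu,\sigma$ |
| $\nu>k-(k-2)\sigma$ | Tends to zero for SCALE |

This follows by substitution in Theorems 1, 3 and 4(b).

## 6 Practical Considerations

**Negative transfer.** Stage 3 always includes the quadratics. Suppose $f$ is unrelated to $\tau$, but $\|\psi\|_4\le C$. By (1), SCALE still has risk at most $\|\tau_{\ge3}\|_2^2+Cp^2/n$, the bound for a trial-only quadratic fit.

**An estimated OS model.** Theorem 3 remains true if SCALE is run with a polynomial $\hat f$ of degree at most $K$, independent of the trial, such that $\|\hat f-f\|_2\le p^{-k}$. This is checked after the proof of Theorem 3.

## 7 Conclusion

In the Gaussian model with a random polynomial OS contrast, about $p^2$ trial units contain enough information to align the two sources. Our efficient estimator and our low-degree bound both place the cost of finding that alignment near $p^2(p/s)^{k-2}$. Shared covariates therefore have computational value even when they predict nothing about the missing ones.

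The results do not cover non-Gaussian covariates or nonlinear encoders, and sparse or additive OS models may be easier to align. It remains open to remove the $1/p$ term and the condition $s\ge\log^3p$ from Theorem 3.

## References

- Asiaee, A., Di Gravio, C., Beck, C., Mei, Y., Pal, S., and Huling, J. D. (2025). Improving precision of RCT-based CATE estimation using data borrowing with double calibration. arXiv:2306.17478.
- Asiaee, A. and Pal, S. (2026). Improving RCT-based treatment effect estimation under covariate mismatch via calibrated alignment. UAI; arXiv:2603.19186.
- Bica, I. and van der Schaar, M. (2022). Transfer learning on heterogeneous feature spaces for treatment effects estimation. NeurIPS.
- Chen, X. and Li, S. (2026). Low-degree hardness rules out eigenvalue tests but not eigenvector tests. arXiv:2611.34728.
- Chizewer, J., Everett, S., Mithal, D., and Qiao, Y. (2026). Random tensor isomorphism under orthogonal and unitary actions. arXiv:2603.27128.
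- Hastings, M. B. (2007). Random unitaries give quantum expanders. *Phys. Rev. A* 76.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge.
- Jia, H. and Vijayaraghavan, A. (2026). Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.
- Kallus, N., Puli, A. M., and Shalit, U. (2018). Removing hidden confounding by experimental grounding. NeurIPS.
- Karlsson, R., De Bartolomeis, P., Dahabreh, I. J., and Krijthe, J. H. (2025). Robust estimation of heterogeneous treatment effects in randomized trials leveraging external data. arXiv:2507.03681.
- Kunisky, D., Moore, C., and Wein, A. S. (2024). Tensor cumulants for statistical inference on invariant distributions. FOCS.
- Kwon, O.-R. and Ham, D. (2026). Black-box knowledge transfer across distinct feature sets. arXiv:2608.12403.
- Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction. *JASA* 87.
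- Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge.
- Mossel, E. and Xu, J. (2020). Seeded graph matching via large neighborhood statistics. *Random Structures & Algorithms* 57.
- Nourdin, I. and Peccati, G. (2010). Cumulants on the Wiener space. *J. Funct. Anal.* 258.
- Pal, S., Huling, J. D., and Asiaee, A. (2026). Improving RCT-based CATE estimation under covariate mismatch via double calibration. arXiv:2603.17066.
- Pisier, G. (2014). Quantum expanders and geometry of operator spaces. *J. Eur. Math. Soc.* 16.
- Rässler, S. (2002). *Statistical Matching*. Springer.
- Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.
- Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.
- Tropp, J. A. (2015). The expected norm of a sum of independent random matrices: an elementary approach. arXiv:1506.04711.
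- Weyl, H. (1939). *The Classical Groups*. Princeton.
- Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
- Zheng, Z., Huang, R., and Zhao, J. (2026). Transfer learning with heterogeneous feature spaces in linear regression. arXiv:2609.08526.

## Appendix A: Proofs

### A.1 Standard Tools

**Hypercontractivity** (Janson, 1997). A polynomial $P$ of degree at most $j$ in Gaussian variables satisfies $\|P\|_\gamma\le(\gamma-1)^{j/2}\|P\|_2$ for $\gamma\ge2$. By Minkowski's inequality, this also holds for Hilbert-valued $P$.

**Diagram formula** (Janson, 1997). The expectation of $\bigotimes_v\sqrt{j_v!}\,H_{j_v}(x)$ is a sum of products of Kronecker deltas. There is one term for each pairing of the slots in which no pair lies within one factor.

**Matrix sums** (Tropp, 2015, Theorem I). For independent centered symmetric $p^2\times p^2$ matrices $S_i$,
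$$\mathbb E\Big\|\sum_i S_i\Big\|^2\le C\log p\,\Big\|\sum_i\mathbb ES_i^2\Big\|+C\log^2p\;\mathbb E\max_i\|S_i\|^2.\tag{3}$$

**Cumulant inequality** (Schramm and Wein, 2022, Fact 1.1 and Theorem 2.2). Let $(t_0,t)\in\mathbb R\times\mathbb R^n$ be bounded and random, and let $y=t+N(0,I_n)$ with independent noise. Let $\kappa_\alpha$ be the joint cumulant of $t_0$ and $\alpha_i$ copies of each $t_i$. Every polynomial $P$ of degree at most $D$ satisfies
$$\mathbb E(P(y)-t_0)^2\ge\mathbb Et_0^2-\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!.\tag{4}$$
They take $t_0$ to be a function of $t$. Replacing $t_0$ by $\mathbb E[t_0\mid t]$ changes neither $\kappa_\alpha$ nor $\mathbb E[P(y)t_0]$, so (4) follows.

**The rotation group.** In the Frobenius metric, the Laplacian on $SO(d)$ has spectral gap at least $(d-2)/4$, its Ricci curvature (Meckes, 2019). For $w<d$, the invariant tensors in $(\mathbb R^d)^{\otimes w}$ are spanned by pairings (Weyl, 1939). Let $SO(d)$ act trivially on $\mathbb R^s$. Each slot is then either assigned one of $s$ coordinates or paired with another slot, so
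$$\dim\{\text{invariants in }(\mathbb R^{s+d})^{\otimes w}\}\le(s+w)^w\qquad(w<d).\tag{5}$$

**Flattenings.** In dimension at most $2p$, a standard Gaussian symmetric tensor is an average of $j!$ permuted copies of a tensor with independent entries. The norm bound for Gaussian matrices therefore gives, for $t\ge0$,
$$\mathbb P\{\|(G_j)_{(1)}\|>Cp^{(j-1)/2}+t\}\le j!\,e^{-t^2/2}.\tag{6}$$

### A.2 Regularity of the OS Model

The upper bounds use the randomness of $f$ only through the following properties.

**Lemma 6.** With probability at least $1-C/p$,
$$\|(F_j)_{(1)}\|^2\le L/p\qquad(k\le j\le K),\tag{R1}$$
$$\big\|p\,T_{(1)}B^{\otimes(k-1)}T_{(1)}^\top-(\operatorname{tr}B/p)^{k-1}I\big\|_F\le L\qquad\text{whenever }\|B\|\le1.\tag{R2}$$
If $s\ge\log^3p$, then with probability at least $1-C/\log p$,
$$\max_\ell\|\Gamma_\ell\|\le3,\qquad\Big\|\frac1q\sum_\ell\Gamma_\ell B\Gamma_\ell-\frac{\operatorname{tr}B}pI\Big\|_F\le\eta\|B\|_F\quad\text{for all }B.\tag{R3}$$

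*Proof.* Property (R1) is (6) with $t=\sqrt p$.

For (R2), write $T=\sqrt{k!}\,p^{-k/2}G$ with $G$ standard in $\mathrm{Sym}^k(\mathbb R^p)$. Consider
$$\Lambda=\langle G,(B_1\otimes\cdots\otimes B_k)G\rangle,\qquad\|B_1\|_F\le1,\quad\|B_2\|,\dots,\|B_k\|\le1 .$$
The tensor product has operator norm at most $1$ and Frobenius norm at most $p^{(k-1)/2}$. By the Hanson–Wright inequality, $|\Lambda-\mathbb E\Lambda|\le C(p^{(k-1)/2}\sqrt t+t)$ with probability at least $1-2e^{-t}$.

Each of the $k$ unit balls has a $1/(2k)$-net of size at most $(1+4k)^{p^2}$. By multilinearity, the supremum of $|\Lambda-\mathbb E\Lambda|$ is at most twice its maximum over these nets. Take $t=Cp^2$. Since $k\ge3$, the supremum is at most $Cp^{(k+1)/2}\le Cp^{k-1}$ with probability at least $1-e^{-p^2}$.

Next, $k!\,\mathbb E\Lambda$ is a sum over permutations of products of traces, with one trace per cycle. The cycle containing $B_1$ contributes at most $\sqrt p$ in absolute value, and each other cycle at most $p$. Thus
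$$k!\,\mathbb E\Lambda=\prod_i\operatorname{tr}B_i+O(p^{k-3/2}).$$
Set $B_2=\dots=B_k=B$, multiply by $p^{1-k}$, and take the supremum over $B_1$. This gives (R2).

For (R3), the $\Gamma_\ell$ are independent GOE matrices with off-diagonal variance $1/p$. Their norms are all at most $3$ with probability at least $1-2qe^{-cp}$. Also
$$\mathbb E[\Gamma_\ell B\Gamma_\ell]=\big((\operatorname{tr}B)I+B^\top\big)/p.$$
By (3), the operator $q^{-1}\sum_\ell\Gamma_\ell\otimes\Gamma_\ell$ has mean squared distance at most $C\log^2p/q$ from its mean. Since $q\ge s\ge\log^3p$, Markov's inequality finishes the proof. ∎

Under (R1), $\|f\|_2\le C$, and so $\|\psi\|_8\le C$ by hypercontractivity. Telescoping the tensor power in (2) gives, for contractions $R$ and $R'$,
$$\|(f_R-f_{R'})_{\ge3}\|_2\le\sum_jj\,\|(F_j)_{(1)}\|\,\|R-R'\|_F\le C\|R-R'\|_F/\sqrt p.\tag{7}$$

### A.3 Statistical Limits

**Proof of Theorem 1.**

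*Step 1 (Lower bound).* Fix $R=I$ and Gaussian noise. Choose $\lceil p^2/2\rceil$ orthonormal quadratics, and let $\delta$ have coefficients $\pm c\min\{n^{-1/2},p^{-1}\}$ on them. Laws that differ in one sign have Kullback–Leibler divergence at most $2c^2$. Assouad's lemma gives the bound.

*Step 2 (Upper bound).* Assume (R1). We use a minimum-distance estimator in the manner of Yatracos (1985). Take an operator-norm net of the contractions with radius $p/\sqrt n$ and size at most $(3\sqrt n/p)^{p^2}$. Let $\mathcal G$ consist of the functions $(f_{R'})_{\ge3}$ for $R'$ in the net. By (7), some $g^*\in\mathcal G$ is within $Cp/\sqrt n$ of $\tau_{\ge3}$.

Set $J=\lceil Cp^2\log(en/p^2)\rceil$. If $J>n/2$, the estimator $0$ suffices. Otherwise, consider all $\phi=(g-g')/\|g-g'\|_2$ with distinct $g,g'\in\mathcal G$. Estimate $\langle\tau_{\ge3},\phi\rangle=\mathbb E[\psi\phi(X)]$ by the median $\hat m_\phi$ of $J$ group means from half the trial. By Chebyshev's and Hoeffding's inequalities and a union bound, all errors are at most $C\sqrt{J/n}$ with probability at least $1-1/n$.

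Let $\hat g\in\mathcal G$ minimize $\max_\phi|\langle g,\phi\rangle-\hat m_\phi|$. On this event, testing in the direction $\hat g-g^*$ gives
$$\|\hat g-g^*\|_2\le2\max_\phi|\langle g^*,\phi\rangle-\hat m_\phi|\le C\sqrt{J/n}.$$
Calibrate on the span of $\hat g$ and the quadratics with the other half of the trial, and apply (1). The exceptional event contributes at most $C/n$. ∎

**Proof of Proposition 2.** Reveal all coefficients of degree below $K$. Given the covariates, the data are $n$ noisy linear measurements of $F_K$. This is an isotropic Gaussian vector of dimension at least $p^K/K!$ with coordinate variance $a_K^2p^{-K}$. Its projection orthogonal to the measurement directions is independent of the data. That projection contributes at least $a_K^2p^{-K}(p^K/K!-n)$ to the risk. ∎

### A.4 Analysis of SCALE

**Proof of Theorem 3.** Fix $f$ satisfying (R1)–(R3).

*Step 1 (Population operator).* The map (2) preserves Hermite degrees in each block, and $\delta$ has degree below $k$. Therefore
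$$\mathbb E[\psi h_\ell(Z)(UU^\top-I)]=\beta R^\top\Gamma_\ell R.$$
The mean of each batch operator is thus $\mathcal L(B)=q^{-1}\sum_\ell\Gamma_\ell BR^\top\Gamma_\ell R$. Apply (R3) to $BR^\top$. It shows that $\mathcal L$ is within $\eta$ of the rank-one operator
$$\mathcal L_0(B)=\langle B,R\rangle R/p,$$
whose nonzero eigenvalue is $\|R\|_F^2/p\ge\rho$.

*Step 2 (Sampling error).* Put $S=\psi\,\Gamma(Z)\otimes(UU^\top-I)$. For $\|B\|_F=1$, use Cauchy–Schwarz, hypercontractivity and $\mathbb E(UU^\top-I)^2=(p+1)I$ to obtain
$$\mathbb E\,\psi^2\|\Gamma(Z)B(UU^\top-I)\|_F^2\le C(p+1)\sum_\ell\|\Gamma_\ell B\|_F^2\le Cpq .$$
Hence $\|\mathbb ES^2\|\le Cpq$.

By the diagram formula, products of the $h_\ell$ have nonnegative means. Expanding the trace therefore gives
$$\mathbb E\|\Gamma(Z)\|^{48}\le\mathbb E\operatorname{tr}\Gamma(Z)^{48}\le3^{48}p\,\mathbb E\Big(\sum_\ell h_\ell(Z)\Big)^{48}\le Cpq^{24}.$$
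Hölder's inequality with $1/6=1/8+1/48+1/48$ yields $(\mathbb E\|S\|^6)^{1/6}\le Cp^{49/48}\sqrt q$. By (3),
$$\mathbb E\|\hat{\mathcal L}-\mathcal L\|^2\le\frac C{\beta^2q}\Big(\frac{p\log p}{n_1}+\frac{p^{49/24}\log^2p}{n_1^{5/3}}\Big)\le\frac{Cn_*\log p}{n_1}.$$
The last inequality uses $n_1\ge p^2$ and $p/(\beta^2q)\asymp n_*$.

Under the assumed sample size, each batch is within $\eta$ of $\mathcal L$ with probability at least $0.9$. By Hoeffding's inequality, a majority are that close with probability at least $1-1/p$. On this event the selected operator is within $3\eta$ of $\mathcal L$, and hence within $4\eta$ of $\mathcal L_0$.

*Step 3 (Initial encoder).* It suffices that the selected operator be within $5\eta$ of $\mathcal L_0$. Comparing Rayleigh quotients then gives
$$\langle w,R/\|R\|_F\rangle^2\ge1-10\eta/\rho=0.9.$$
So $w$ is within $1/2$ of one of $\pm R/\|R\|_F$. The matrices $\pm\sqrt{\rho p}\,R/\|R\|_F$ are contractions, and clipping cannot increase the distance to them. Consequently $\lambda:=\langle W,R\rangle/p$ satisfies $\rho/2\le|\lambda|\le1$.

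*Step 4 (Refinement).* Condition on such a $W$. Since $\mathbb E\hat S=(R^\top)^{\otimes k}T$,
$$\mathbb E\tilde R=p\,T_{(1)}(WR^\top)^{\otimes(k-1)}T_{(1)}^\top R .$$
By (R2), this is within $L$ of $\lambda^{k-1}R$ in Frobenius norm. By hypercontractivity, each entry in row $a$ of $\tilde R$ has variance at most $Cp^2/n$ times the squared norm of row $a$ of $T_{(1)}$. Since $\|T\|_F\le C$, the variances sum to at most $Cp^3/n$. Thus
$$\epsilon:=\|\tilde R-\lambda^{k-1}R\|_F/\sqrt p\qquad\text{satisfies}\qquad\mathbb E\epsilon^2\le C(p^2/n+1/p).$$

Because $\|W\|_F\le\sqrt p$, we have $|\hat\lambda^k-|\lambda|^k|\le\epsilon$. If $\epsilon\le|\lambda|^k/2$, rescaling and clipping give
$$\min_\pm\|\hat R\mp R\|_F\le C\epsilon\sqrt p.$$
Otherwise the same inequality follows from $\|\hat R\mp R\|_F\le2\sqrt p$.

*Step 5 (Assembly).* The exceptional event in Step 2 adds at most $4/p$ to the normalized encoder error. This proves the encoder bound. The CATE bound follows from (7) and (1). ∎

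**An estimated OS model.** Suppose $\|\hat f-f\|_2\le p^{-k}$. Each $\Gamma_\ell$ changes by $O(p^{-(k+1)/2})$ in Frobenius norm, and each coefficient tensor by $O(p^{-k})$. So $\hat f$ satisfies (R1)–(R3) with constants increased by $o(1)$.

Now $\tau=\hat f_R+\delta+e$ with $\|e\|_2\le p^{-k}$. By Cauchy–Schwarz, $e$ shifts $\mathcal L$ by at most $C\sqrt{n_*}\|e\|_2=o(1)$. It shifts $\mathbb E\tilde R$ by at most $C\sqrt p\,\|e\|_2$ in Frobenius norm, and the distance in (1) by at most $\|e\|_2$. The slack in Step 3 and the $1/p$ term absorb these changes.

### A.5 Cumulants by Interpolation in the Shared Dimension

Let $d=\lceil p/4\rceil$ and $\mathcal H=\bigoplus_{j=k}^K\mathrm{Sym}^j(\mathbb R^{s+d})$. Define
$$\xi(x)=\bigoplus_ja_jp^{-j/2}H_j(x),\qquad g(x)=\langle G,\xi(x)\rangle,$$
where $G=(G_j)_j$ is standard Gaussian in $\mathcal H$. Let $x_i=(z_i,u_i)$, for $0\le i\le n$, be standard Gaussian in $\mathbb R^{s+d}$. Let $Q$ be Haar distributed on $SO(d)$. All of these are independent.

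Put $t_i=g(z_i,Qu_i)$. Let $\kappa_\alpha$ be the cumulants in (4), taken over $Q$ with $G$ and the $x_i$ held fixed.

**Lemma 7.** Let $\alpha$ have $r$ nonzero entries and $|\alpha|=m\ge1$, with $K(m+1)<d$. For $1\le s\le p$,
$$\mathbb E\kappa_\alpha^2\le(2m)^{Cm}\,n_*^{-r}\,(s/p)^{(m-2r)_+}.$$

*Proof.* Put $N=m+1$ and $\ell=KN$. Hold $p$ and $d$ fixed, and write $\mathcal V(s)=\mathbb E\kappa_\alpha^2$ for integers $s\ge0$. We show that $\mathcal V$ is a polynomial, bound it in two different ways, and interpolate.

*Step 1 ($\mathcal V$ is a polynomial of degree at most $\ell$).* By the moment–cumulant formula, $\kappa_\alpha^2$ is a linear combination of averages over rotations of products
$$\prod_{v=1}^{2N}g(z_{i_v},Q_vu_{i_v}).$$
The coefficients and the joint laws of the $Q_v$ do not depend on $s$. Fix the $Q_v$ and use $H_j(z,Qu)=(I_s\oplus Q)^{\otimes j}H_j(z,u)$.

Integrate $G$ by Wick's formula. The covariance of $G_j$ is the average of the slot permutations. Then integrate the $x_i$ by the diagram formula. Each resulting term is a coefficient free of $s$ times a product of traces of words in the matrices $I_s\oplus Q_v^{\pm1}$. There are at most $2\ell$ slots, and each trace uses at least two. Each trace equals $s$ plus a quantity free of $s$. This proves the claim.

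*Step 2 (Few shared covariates).* We show that
$$\mathcal V(s)\le(2m)^{Cm}p^{-k\max\{r,m/2\}}\qquad(0\le s\le\ell).\tag{8}$$
List the arguments of $\kappa_\alpha$ as $t_{i_0},\dots,t_{i_m}$, with $i_0=0$. For fixed $Q$ and $x$, they are centered Gaussian functions of $G$. Their covariance is $\Sigma_{vv'}=\langle\xi(x_{i_v}),\xi(x_{i_{v'}})\rangle$. It does not depend on $Q$, because $Q$ acts orthogonally on $\mathcal H$. Hence
$$\log\mathbb E_Q\,e^{\sum_v\theta_vt_{i_v}}=\tfrac12\theta^\top\Sigma\theta+\log\mathbb E_Q\,e^{\sum_v\theta_vt_{i_v}-\theta^\top\Sigma\theta/2}.$$
The last exponential generates the Wick products in $G$. Taking the coefficient of $\theta_0\cdots\theta_m$ gives
$$\kappa_\alpha=\mathbf 1_{\{m=1\}}\Sigma_{01}+\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{\mathcal B\in\pi}\mu_{\mathcal B}.\tag{9}$$
Here $\pi$ ranges over partitions of $\{0,\dots,m\}$. For a block $\mathcal B$ of size $b$,
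$$\mu_{\mathcal B}=\sqrt{b!}\,\langle H_b(G),\Pi\,\Xi\rangle,\qquad\Xi=\bigotimes_{v\in\mathcal B}\xi(x_{i_v}),$$
where $\Pi$ is the orthogonal projection onto the $SO(d)$-invariants of $\mathcal H^{\otimes b}$. It follows that
$$\mathbb E\mu_{\mathcal B}^2\le b!\,\mathbb E\|\Pi\Xi\|_F^2\le b!\,\operatorname{rank}(\Pi)\,\|\mathbb E\,\Xi\Xi^\top\|.$$
By (5), $\operatorname{rank}\Pi\le K^b(2\ell)^{Kb}\le N^{Cb}$.

The matrix $\mathbb E\,\Xi\Xi^\top$ is a tensor product over the distinct sample indices in $\mathcal B$. An index occurring once contributes norm $\max_ja_j^2p^{-j}\le Cp^{-k}$.

An index occurring $a\ge2$ times contributes a positive semidefinite matrix with at most $K^a$ diagonal blocks. Its norm is at most the sum of their norms. Consider a block of total tensor order $w$, where $ka\le w\le Ka$. By the diagram formula, it is a sum of at most $(2w)^w$ pairing operators, with coefficient at most $C^ap^{-w}$. A pairing with $h$ pairs among the output slots has norm $(s+d)^h\le(2p)^{w/2}$. So this index contributes at most $N^{Ca}p^{-ka/2}$.

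Combining these estimates,
$$\mathbb E\mu_{\mathcal B}^2\le N^{Cb}\prod p^{-k\max\{1,a/2\}},$$
where the product is over the distinct indices in $\mathcal B$, with multiplicities $a$. Across the blocks of any partition, the exponents $\max\{1,a/2\}$ sum to at least $\max\{r,m/2\}$.

Each $\mu_{\mathcal B}$ has degree at most $(K+1)b$ in $(G,x)$. By Hölder's inequality and hypercontractivity,
$$\Big\|\prod_{\mathcal B}\mu_{\mathcal B}\Big\|_2\le\prod_{\mathcal B}\|\mu_{\mathcal B}\|_{2N}\le N^{CN}\prod_{\mathcal B}\|\mu_{\mathcal B}\|_2 .$$
The absolute coefficients in (9) sum to at most $N^{2N}$. Finally, $\mathbb E\Sigma_{01}^2\le\sum_ja_j^4p^{-2j}(2p)^j\le Cp^{-k}$. This proves (8).

*Step 3 (Many shared covariates).* We show that
$$\mathcal V(s)\le(2m)^{Cm}p^{-2r}\qquad(0\le s\le p).\tag{10}$$
For smooth $\varphi$ on $SO(d)$, define
$$\mathcal D_i\varphi=\big\langle\nabla t_i,\ \nabla(-\Delta)^{-1}(\varphi-\mathbb E_Q\varphi)\big\rangle .$$
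Let $\mathbb E_\theta$ denote expectation under Haar measure tilted by $\exp(\sum_{i=1}^n\theta_it_i)$. Integration by parts gives
$$\mathbb E_\theta\varphi=\mathbb E_Q\varphi+\sum_i\theta_i\,\mathbb E_\theta\mathcal D_i\varphi.$$
Iterate this identity from $\varphi=t_0$, and compare with the Taylor series $\mathbb E_\theta t_0=\sum_\alpha\kappa_\alpha\theta^\alpha/\alpha!$. We obtain
$$\kappa_\alpha=\alpha!\sum\mathbb E_Q[\mathcal D_{i_m}\cdots\mathcal D_{i_1}t_0],$$
where the sum is over the $m!/\alpha!$ words containing each $i$ exactly $\alpha_i$ times.

Fix a word. Put $\varphi_0=t_0$ and $\varphi_v=\mathcal D_{i_v}\varphi_{v-1}$. Since $\mathbb E\varphi_0^2\le C$, it suffices to prove
$$\mathbb E\varphi_v^2\le N^C\,\mathbb E\varphi_{v-1}^2\times\begin{cases}p^{-2}&\text{if }i_v\text{ has not occurred before},\\ 1&\text{otherwise.}\end{cases}\tag{11}$$
Let $W_v=\nabla(-\Delta)^{-1}(\varphi_{v-1}-\mathbb E_Q\varphi_{v-1})$. The spectral gap gives
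$$\mathbb E\|W_v\|_F^2\le(C/p)\,\mathbb E\varphi_{v-1}^2.\tag{12}$$
For fixed $Q$, the matrix $W_v$ is a polynomial of degree at most $(K+1)m$ in $G$, $x_0$ and the previously used $x_i$. Let $\Omega\ge0$ be a function of $(G,x)$. Hölder's inequality and hypercontractivity with exponent $2N/m$ give, for fixed $Q$,
$$\mathbb E[\Omega\|W_v\|_F^2]\le\|\Omega\|_N\,(1+2/m)^{(K+1)m}\,\mathbb E\|W_v\|_F^2\le C\|\Omega\|_N\,\mathbb E\|W_v\|_F^2.\tag{13}$$

Write $x_{i_v}=(z,u)$. Then $\varphi_v=\langle\nabla_2g(z,Qu),W_vu\rangle$, where $\nabla_2$ differentiates in the second block. Thus $\varphi_v^2\le\Omega\|W_v\|_F^2$ with $\Omega=|\nabla_2g(z,Qu)|^2|u|^2$. Since $\mathbb E|\nabla_2g|^2\le C$, hypercontractivity gives $\|\Omega\|_N\le N^Cp$, uniformly in $Q$. Apply (13), integrate over $Q$, and use (12). This proves the second case of (11).

If $i_v$ is new, then given $Q$, the point $x'=(z,Qu)$ is standard Gaussian and independent of $(G,W_v)$. Write $W_v=SQ$ with $S$ skew-symmetric. By equivariance of the Hermite tensors,
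$$\varphi_v=\frac{d}{dt}\Big|_{t=0}g(z,e^{tS}Qu)=\sum_jj\,a_jp^{-j/2}\big\langle G_j,\big((0\oplus S)\otimes I^{\otimes(j-1)}\big)H_j(x')\big\rangle.$$
Integrating over $x'$ gives
$$\mathbb E_{x'}\varphi_v^2\le\Omega\|W_v\|_F^2,\qquad\Omega=\sum_jj^2a_j^2p^{-j}\|(G_j)_{(1)}\|^2 .$$
By (6), $\|\Omega\|_N\le CN/p$. Now (13) and (12) prove the first case of (11), and (10) follows.

*Step 4 (Interpolation).* Write $\mathcal V(s)=\sum_{i=0}^\ell c_is^i$. The Lagrange polynomial for node $a$ among $0,\dots,\ell$ has absolute coefficients summing to at most $(\ell+1)!/(a!(\ell-a)!)$. Therefore, for every integer $h\ge1$,
$$|c_i|\,h^i\le(\ell+1)2^\ell\max_{0\le a\le\ell}|\mathcal V(ah)| .$$
Apply this with $h=1$ and (8), and with $h=\lfloor p/\ell\rfloor\ge p/(2\ell)$ and (10). The result is
$$|c_i|\le(2m)^{Cm}\min\big\{p^{-k\max\{r,m/2\}},\ p^{-2r-i}\big\}.$$
Write $s=p^\sigma$ with $0\le\sigma\le1$. Bound the minimum by the geometric mean with weights $1-\sigma$ and $\sigma$:
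$$|c_i|s^i\le(2m)^{Cm}(s/p)^{k\max\{r,m/2\}}s^{-2r}=(2m)^{Cm}\,n_*^{-r}\,(s/p)^{k(m/2-r)_+}.$$
Summing over $i$ and using $k\ge2$ proves the lemma. ∎

### A.6 The Low-Degree Barrier

**Proof of Theorem 4.** Put $\omega=\max\{n/n_*,s/p\}$, so that $\omega\ge1/p$. For large $C_0$, the hypothesis of (a) implies $s\le p/8$ and $K(D+1)<d$.

*Step 1 (A prior that fixes the quadratic part).* Let $E\subset\mathbb R^p$ be the orthogonal complement of $s+1$ coefficient vectors of $f^{\rm low}$: that of $v$, and those of $z_av$ for $1\le a\le s$. Then $\dim E\ge2d$.

Diagonalize on $E$ the quadratic form in $v$ of $f^{\rm low}$, and let $\lambda$ be a median eigenvalue. For $i\le d$, pair the $i$th largest eigenvalue with the $i$th smallest. The plane spanned by their eigenvectors contains a unit vector on which the form equals $\lambda$. These $d$ vectors are the columns of an isometry $P:\mathbb R^d\to E$, and the form equals $\lambda I_d$ in these coordinates.

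Let $P_0$ consist of the first $d$ columns of $I_p$, and set
$$R=PQP_0^\top,\qquad Q\text{ Haar on }SO(d).$$
Then $\|R\|=1$ and $\|R\|_F^2=d\ge\rho p$. By (2), the quadratic part of $\tau=f_R$ does not depend on $Q$, and
$$\tau_{\ge3}(z,u)=g(z,QP_0^\top u).$$
Here $g$ is built from the tensors $(I_s\oplus P^\top)^{\otimes j}G_j$. They are standard Gaussian, because $P$ depends only on $f^{\rm low}$. So $g$ is as in Section A.5, and $\|\tau_{\ge3}\|_2=\|g\|_2$ for every $Q$.

*Step 2 (Reduction to cumulants).* Let $X_0$ be an independent test point. Condition on $f$, $X_0,\dots,X_n$ and the treatments. Subtract the known quadratic part of $\tau$ from each $\psi_i$, from the target $\tau(X_0)$, and from the estimate. The observations become $t_i+N(0,1)$ and the target becomes $t_0$. The estimate remains a polynomial of degree at most $D$. By (4), its Bayes risk given $f$ is at least
$$\|g\|_2^2-\mathcal K(f),\qquad\mathcal K(f)=\sum_{|\alpha|\le D}\mathbb E[\kappa_\alpha^2\mid f]/\alpha!.$$

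*Step 3 (Summation).* By (5), the term $\alpha=0$ has mean at most $\sum_ja_j^2p^{-j}(s+j)^j\le C\omega$. There are at most $2^mn^r$ multi-indices of size $m$ with $r$ nonzero entries. Since $r+(m-2r)_+\ge m/2$, Lemma 7 gives
$$\mathbb E\mathcal K(f)\le C\omega+\sum_{m=1}^D\big((2D)^C\sqrt\omega\big)^m\le(2D)^{C_1}\sqrt\omega .$$
Here $C_1$ does not depend on $C_0$, once $C_0$ is large enough to make the ratio of the series at most $1/2$.

The degree-$k$ part of $\|g\|_2^2$ is $a_k^2p^{-k}$ times a chi-squared variable with at least $d^k/k!$ degrees of freedom. Hence $\mathbb P(\|g\|_2^2<c_0)\le C/p$ for some $c_0>0$. By Markov's inequality,
$$\mathbb P(\mathcal K(f)>c_0\varepsilon)\le(2D)^{C_1}\sqrt\omega/(c_0\varepsilon).$$
For large $C_0$, both probabilities are at most $\varepsilon/2$. Outside these two events, the Bayes risk is at least $(1-\varepsilon)\|g\|_2^2\ge c_0/2$. This proves (a).

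*Step 4 (All values of $s$).* Put $C_2=4C_0+4$, and take $C=(k-2)C_2$ in (b). If $s/p\le(D\log p)^{-C_2}$, then $\varepsilon\le1/\log p$ and (a) applies. Otherwise $n_*\le p^2(D\log p)^{C}$, so $n\le p^2$. The lower bound in Theorem 1 then applies to every estimator. ∎
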